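# MINIMAX THEORY FOR HAZARD MODELS OF DEPENDENT TRUNCATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When survival depends on the time of onset, a prevalent cohort does not identify the survival distribution, and a model for the dependence is needed. We determine what a hazard model delivers, assuming that the hazard and the onset density are bounded above and below and that the hazard is Lipschitz in onset time. For every convex model, and every model with two uniformly bounded derivatives that is convex after a link transformation, the minimax risk for the survival distribution equals a deterministic extrapolation modulus, up to constant factors and a term of order $n^{-1/2}$. A model that restricts the onset-time trend to the same class separately at each duration has exactly the risk of its convex hull. For such models we obtain necessary and sufficient conditions for identifiability and for uniformly consistent estimation, and we classify the possible rates when the trends are infinitely differentiable. In Cox's model with bounded, but otherwise arbitrary, duration-dependent coefficients, the risk is $\exp[-\{1+o(1)\}(\log n\,\log\log n)^{1/2}]$. Rates for smooth proportional, polynomial and analytic onset effects are also found.

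KEYWORDS. Cox model, dependent truncation, extrapolation, hazard rate, identifiability, minimax risk, modulus of continuity, prevalent cohort.

AMS SUBJECT CLASSIFICATION: Primary 62N02, Secondary 62C20, 62G20.

SHORT TITLE. Minimax Theory for Truncation.

## 1. INTRODUCTION

A prevalent cohort consists of the people who have a disease on the date of a survey. Those who died earlier are missing, and their number is unknown. If survival is independent of onset time, the product-limit estimator corrects for their absence (Woodroofe, 1985; Stute and Wang, 2008). If prognosis has changed over time, it generally does not.

Cheng, Hall and Yang (2007) described what remains when independence is dropped. The hazard $\lambda(u,z)$ at duration $u$, for onset $z$ time units before the survey, is identifiable for $u>z$. The probability $p$ of being observed is not identifiable, and neither is the survival distribution $F$. They proposed taking a working value of $p$ from a structural assumption, and checking the assumption nonparametrically where data exist. This leaves open which assumptions allow $F$ and $p$ to be recovered, and with what accuracy.

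We answer that question for three broad families of hazard models, under the bounds (2.1) below. The families are convex models, smooth models that become convex after a link transformation, and "profile" models, which confine the trend $\lambda(u,\cdot)$ to an arbitrary given class. They contain additive, proportional-hazards, varying-coefficient and shape-constrained models.

For the first two families the minimax risk for $F$ is governed by one quantity: the largest distance between the cumulative hazards of two members of the model that differ by at most $n^{-1/2}$ on the observed region. This holds for every $n$, up to constant factors and a term of order $n^{-1/2}$. A profile model has exactly the risk of its convex hull, so the same formula applies to it after convexification.

The table lists some consequences, which hold for both $F$ and $p$. Here $d\ge1$, $r\ge2$, and $\gamma$ is a conformal invariant of the domain of analyticity. The first three rates are exact up to constant factors, and the last two up to a factor $1+o(1)$ in the exponent.

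| Model for $\lambda(u,z)$ | Minimax risk |
|---|---|
| Independence, or $\exp\{\alpha(u)+\beta(z)\}$ with two bounded derivatives | $(n^{-1}\log n)^{1/2}$ |
| $\sum_{j\le d}\beta_j(u)z^j$, bounded coefficients | $n^{-1/(2d+2)}$ |
| $\exp\{\sum_{j\le d}\beta_j(u)z^j\}$, $r$ bounded derivatives | $n^{-(r+1)/(2r+2d+2)}$ |
| $\exp\{\alpha(u)+\beta(u)z\}$, bounded coefficients | $\exp\{-(\log n\,\log\log n)^{1/2}\}$ |
| $\log\lambda$ and $r$ derivatives in $u$ bounded and analytic in $z$ | $\exp[-\{2(r+1)\gamma\log n\}^{1/2}]$ |

Thus an unknown smooth proportional effect of onset time costs nothing in rate. A single Cox coefficient that may vary freely with duration rules out every polynomial rate.

The closest earlier models are those of Wang et al. (1993) and Mackenzie (2012), in which onset or entry time is a covariate in a proportional-hazards regression. Duration-dependent coefficients were studied by Aalen (1989) and Zucker and Karr (1990). Other approaches to dependent truncation use copulas (Chaieb et al., 2006; Emura and Wang, 2012), transformations (Chiou et al., 2019), measured covariates (Wang et al., 2024) or proxies (Wang et al., 2025). Qian and Betensky (2023) gave nonparametric bounds, and Vakulenko-Lagun et al. (2019) showed that factorization on the observed region does not identify $F$. To our knowledge, this literature does not determine the minimax risk for $F$ under hazard models of the dependence.

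That a modulus of continuity governs the estimation of a linear functional over a convex set is due to Donoho and Liu (1991); see also Donoho (1994), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). We use their duality between bias and variance. Their theorems do not directly cover our problem, since $F$ and $p$ are nonlinear in the hazard and the family of sampling distributions is not convex. The usual linearization needs a pilot estimator converging at rate $n^{-1/4}$, which here need not exist. We show that the error of linearization can be bounded by the modulus itself, however slowly that decreases.

Correcting a pilot estimator by minimax linear weights is an idea found in Hirshberg and Wager (2021). Our convexification argument is related to the treatment of separable functionals by Polyanskiy and Wu (2019). Analytic extrapolation from a fixed interval was studied by Demanet and Townsend (2019). Here the interval shrinks to a point as $u\to0$, which produces the last two rates in the table.

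Section 2 introduces the models and the modulus. Section 3 constructs the estimators, and section 4 states the results. Proofs are in Appendices I–III.

## 2. IDENTIFIABILITY ISSUES

**2.1. Model and definitions.** Let the onset time $X^*$ lie in $[0,1]$, and let the survey take place at time 1. Write $T^*=1-X^*$ for the truncation time, $S^*$ for the survival time and $F$ for its distribution function. Put $p=P(S^*>T^*)$. The data are independent pairs $(S_i,T_i)$, $1\le i\le n$, each distributed as $(S^*,T^*)$ given $S^*>T^*$. There is no censoring.

Let $\lambda(u,z)$ be the hazard of $S^*$ at $u$ given $T^*=z$, and let $g$ be the density of $T_1$. Put $Q=[0,1]^2$ and $D=\{(u,z)\in Q:z<u\}$. We assume throughout that, for a constant $B\ge2$,

$$B^{-1}\le g\le B,\qquad B^{-1}\le\lambda\le B,\qquad |\lambda(u,z)-\lambda(u,z')|\le B|z-z'| \tag{2.1}$$

for arguments in $[0,1]$. The density $g$ is otherwise arbitrary, and so is the hazard at durations $u>1$.

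The $L^2$ norms on $Q$ and $D$ are written $\|\cdot\|_Q$ and $\|\cdot\|_D$. The $L^q$ norm on $[0,1]$ is $\|\cdot\|_q$.

**2.2. Formulae for $p$ and $F$.** Using oriented integrals, define

$$L_sf(z)=\int_z^s f(u,z)\,du,\qquad N(s)=\int_0^1\exp\{-L_s\lambda(z)\}\,g(z)\,dz .$$

The density of $T^*$ is $p\,g\exp(-L_0\lambda)$. Hence each pair $(\lambda,g)$ corresponds to exactly one population, and

$$p=1/N(0),\qquad 1-F(s)=N(s)/N(0). \tag{2.2}$$

One observation has density

$$g(z)\,\lambda(s,z)\exp\{-L_s\lambda(z)\},\qquad s>z. \tag{2.3}$$

Within $Q$, the data therefore identify $\lambda$ only on $D$, whereas (2.2) involves the whole square. For $s\ge1$ we have $1-F(s)=p\,P(S_1>s)$, so it suffices to study $p$ and the restriction of $F$ to $[0,1]$.

**2.3. Models for the dependence.** A model is a nonempty set $\mathcal M$ of Borel hazards on $Q$ satisfying (2.1). Let $\psi$ be a twice continuously differentiable function on $[B^{-1},B]$ with $\psi'>0$. We consider two alternative conditions:

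$$\mathcal M\text{ is convex, and }\psi\text{ is the identity;} \tag{2.4}$$

$$\begin{gathered}\{\psi(\lambda):\lambda\in\mathcal M\}\text{ is convex, and each }\lambda\in\mathcal M\text{ has continuous}\\ \text{partial derivatives of orders one and two, bounded by }B.\end{gathered} \tag{2.5}$$

Models of Cox type correspond to $\psi=\log$.

Now let $\mathcal C$ be any nonempty set of $B$-Lipschitz functions from $[0,1]$ to $[B^{-1},B]$. The *profile model* $\mathcal M(\mathcal C)$ consists of all Borel $\lambda$ with $\lambda(u,\cdot)\in\mathcal C$ for every $u\in[0,1]$. Independence is the case where $\mathcal C$ consists of constants. We write $\bar{\mathcal C}$ for the closed convex hull of $\mathcal C$ in the uniform norm.

**2.4. Risks and the extrapolation modulus.** The minimax risks are

$$R_n=\inf_{\widehat F}\,\sup_{\lambda,g}\,\sup_{0\le s\le1}E|\widehat F(s)-F(s)|,\qquad R_n^p=\inf_{\hat p}\,\sup_{\lambda,g}E|\hat p-p|,$$

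where $\lambda\in\mathcal M$ and $g$ satisfies (2.1). Put $\|f\|_*=\sup_{0\le s\le1}\|L_sf\|_1$, and define

$$\omega(\delta)=\sup\big\{\|\lambda-\lambda'\|_*:\ \lambda,\lambda'\in\mathcal M,\ \|\lambda-\lambda'\|_D\le\delta\big\}. \tag{2.6}$$

Define $\omega_0(\delta)$ in the same way, with $\|L_0(\lambda-\lambda')\|_1$ in place of $\|\lambda-\lambda'\|_*$. Clearly $\omega_0\le\omega$.

## 3. METHODOLOGY

**3.1. Outline.** Assume (2.4) or (2.5). Write $\eta=\psi(\lambda)$ and $\rho=\omega(n^{-1/2})+n^{-1/2}$. We estimate weighted integrals of $\eta$ over $D$, use them to estimate integrals over $Q$, and then linearize $N(s)$ about a pilot estimator.

Divide the sample into eight groups of size $m=\lfloor n/8\rfloor$. Whenever an approximate minimizer is required, take the first one in a fixed countable dense subset of the set concerned, so that all choices are measurable. The construction is meant to establish attainable accuracy, and we do not study its numerical performance.

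**3.2. Integrals over the observed triangle.** For $0<u\le1$, divide $[0,u)$ into $\lceil un^{1/2}\rceil$ equal intervals, and let $I(u,z)$ be the one containing $z$. Within a given group, let $Y(u,z)$ count the indices $j$ with $T_j\in I(u,z)$ and $S_j\ge u$. For $w\in L^2(D)$, estimate $\int_Dw\lambda$ by

$$\widehat J(w)=\sum_{i:\,S_i\le1}\frac1{Y(S_i,T_i)}\int_{I(S_i,T_i)}w(S_i,z)\,dz. \tag{3.1}$$

This integrates a conditional Nelson–Aalen estimator of the kind used by McKeague and Utikal (1990) and Cheng et al. (2007). The intervals move with $u$, so none crosses the diagonal.

Under (2.4), put $\widehat J_\psi=\widehat J$. Under (2.5), a grid of side $1/\lceil n^{1/4}\rceil$ cuts $D$ into squares and half-squares $\Delta$. On each $\Delta$, let $\lambda^\circ$ be the median of the values of $\widehat J(1_\Delta/|\Delta|)$ from groups 1–5, truncated to $[B^{-1},B]$. Using a later group, estimate $\int_Dw\eta$ by

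$$\widehat J_\psi(w)=\int_Dw\,\{\psi(\lambda^\circ)-\psi'(\lambda^\circ)\lambda^\circ\}+\widehat J\{w\,\psi'(\lambda^\circ)\}.$$

**3.3. Extrapolation.** Given $v\in L^2(Q)$, choose $(w_0,w)\in\mathbb R\times L^2(D)$ to minimize, to within $n^{-1/2}$, the convex criterion

$$\sup_{\lambda'\in\mathcal M}\Big|\int_Qv\,\psi(\lambda')-w_0-\int_Dw\,\psi(\lambda')\Big|+n^{-1/2}\|w\|_D. \tag{3.2}$$

Estimate $\int_Qv\eta$ by $\widehat\Phi(v)=w_0+\widehat J_\psi(w)$.

**3.4. A pilot estimator.** Fix $s\in[0,1]$, and compute $\widehat\Phi$ from group 6. Let $e_0=1$ and $e_j(z)=2^{1/2}\cos(\pi jz)$.

Under (2.4), put $k=\lceil\rho^{-1/2}\rceil$. Estimate the coefficients $\int e_jL_s\lambda$, $j<k$, by $\widehat\Phi$, and let $\check L$ be the resulting series. Choose $\tilde\lambda\in\mathcal M$ to minimize $\|L_s\tilde\lambda-\check L\|_2$ to within $\rho$.

Under (2.5), put $k=\lceil\rho^{-1/3}\rceil$. Let $b_1,\dots,b_{2k}$ be the orthonormal Legendre polynomials of degrees 0 and 1 on $k$ equal subintervals of $[0,1]$. Use $\widehat\Phi$ to estimate the coefficients of $\eta$ with respect to $b_i(u)e_j(z)$, $i\le2k$, $j<k$, and let $\check\eta$ be the resulting series. Choose $\tilde\lambda\in\mathcal M$ to minimize $\|\psi(\tilde\lambda)-\check\eta\|_Q$ to within $\rho$.

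**3.5. Estimators of $p$ and $F$.** Let $\hat g$ be the histogram of the $T_i$ in group 7, with $\lceil n^{1/2}\rceil$ equal bins, capped at height $2B$. Put $a=\hat g\exp(-L_s\tilde\lambda)$, and define $v$ by

$$\int_Qvf=\int_0^1a\,L_s\{f/\psi'(\tilde\lambda)\}\qquad\text{for all }f\in L^2(Q). \tag{3.3}$$

With $\widehat\Phi$ computed from group 8, let

$$\widehat N(s)=\int_0^1a+\int_Qv\,\psi(\tilde\lambda)-\widehat\Phi(v), \tag{3.4}$$

truncated to $[e^{-B},e^B]$. Finally, put $\hat p=1/\widehat N(0)$ and $\widehat F(s)=1-\widehat N(s)/\widehat N(0)$.

## 4. THEORETICAL PROPERTIES

**4.1. The minimax risk.** Our main result is the following.

**Theorem 1.** *Assume* (2.1), *and either* (2.4) *or* (2.5). *There is a constant $C$, depending only on $B$ and $\psi$, such that for all $n\ge1$,*

$$C^{-1}\omega(n^{-1/2})-n^{-1/2}\le R_n\le C\{\omega(n^{-1/2})+n^{-1/2}\}, \tag{4.1}$$

$$C^{-1}\omega_0(n^{-1/2})\le R_n^p\le C\{\omega(n^{-1/2})+n^{-1/2}\}. \tag{4.2}$$

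*For $n\ge8$, the estimators of section 3.5 attain the upper bounds. The lower bounds require only* (2.1).

The model may depend on $n$, and need not be identifiable. At the cost of a logarithmic factor in sample size, the error can be controlled uniformly in $s$ and adaptively over several models.

**Corollary.** *Let $\mathcal M_1\subset\dots\subset\mathcal M_K$ be fixed models, each satisfying the conditions of Theorem 1, with moduli $\omega^{(1)},\dots,\omega^{(K)}$. Put $\nu=\lfloor n/\lceil24\log n\rceil\rfloor$. There is a single estimator such that, for all large $n$ and every $k\le K$,*

$$\sup_{\lambda\in\mathcal M_k,\,g}E\sup_{0\le s\le1}|\widehat F(s)-F(s)|\le C\{\omega^{(k)}(\nu^{-1/2})+\nu^{-1/2}\}.$$

**4.2. Profile models.** Say that a class of functions on $[0,1]$ has the *continuation property* if any two members that agree on some interval $[0,\epsilon]$, $\epsilon>0$, are identical.

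**Theorem 2.** *Let $\mathcal M(\mathcal C)$ be any profile model, as defined in section 2.3.*

(i) *For every $n$, the risks $R_n$ and $R_n^p$ equal those of the convex model $\mathcal M(\bar{\mathcal C})$.*

(ii) *$F$ is identifiable if and only if $\mathcal C$ has the continuation property. The same is true of $p$.*

(iii) *$R_n\to0$ if and only if $\bar{\mathcal C}$ has the continuation property. The same is true of $R_n^p$.*

The conditions in (ii) and (iii) differ. The trends $\min(1+\beta z,2)$, $0\le\beta\le2$, have the continuation property. However, the average of those with $\beta=0$ and $\beta=2$ agrees with the one with $\beta=1$ on $[0,\frac12]$ and nowhere else. This model identifies $F$ but admits no uniformly consistent estimator.

For smooth trends, a single index determines the rate.

**Theorem 3.** *Suppose $\mathcal C$ has at least two members, all infinitely differentiable on $[0,1]$. Let $V$ be the linear span of $\mathcal C-\mathcal C$, and let $d$ be the supremum of the orders of vanishing at $z=0$ of the nonzero members of $V$. In the model $\mathcal M(\mathcal C)$:*

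(i) *if $d=0$, then $R_n\asymp(n^{-1}\log n)^{1/2}$;*

(ii) *if $1\le d<\infty$, then $R_n\asymp n^{-1/(2d+2)}$;*

(iii) *if $d=\infty$, and in particular if $V$ is infinite-dimensional, then $n^\kappa R_n\to\infty$ for every $\kappa>0$.*

*The same statements hold for $R_n^p$.*

Aalen's model $\beta_0(u)+\beta_1(u)z$ therefore has rate $n^{-1/4}$. Part (i) includes independence. Its logarithm reflects the fact that, under (2.1), the integral $\int dF(s)/P(T^*\le s)$ in the classical root-$n$ theory diverges logarithmically.

**4.3. Models of Cox type.** The exponential trends form a two-parameter family, but their span is infinite-dimensional.

**Theorem 4.** *Fix $M>0$. Let $\mathcal M$ consist of the hazards $\exp\{\alpha(u)+\beta(u)z\}$, where $\alpha$ and $\beta$ are Borel functions bounded in absolute value by $M$. Then $R_n$ and $R_n^p$ both equal*

$$\exp\big[-\{1+o(1)\}\,(\log n\,\log\log n)^{1/2}\big].$$

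This model is convex on the logarithmic scale. Its own modulus satisfies $\omega(n^{-1/2})=O(n^{-1/4})$, by (A.8) below applied to log-hazards. Hence the smoothness requirement in (2.5) cannot simply be removed.

We turn to models that are smooth in duration. Let $\Omega\subset\mathbb C$ be a bounded, simply connected domain that contains $[0,1]$ and is symmetric about the real axis. Let $\zeta$ map $\Omega$ conformally onto the unit disc, with $\zeta(0)=0$ and $\zeta'(0)>0$, and put $\gamma=-\log\zeta(1)$. For the disc $|z|<R$ this gives $\gamma=\log R$.

**Theorem 5.** *Fix $M>0$ and integers $r\ge2$ and $d\ge1$. Each of the following statements holds also for $R_n^p$.*

(i) *Suppose $\log\lambda=\alpha(u)+\beta(z)$, where $\alpha$, $\beta$ and their first two derivatives are continuous and bounded by $M$. Then $R_n\asymp(n^{-1}\log n)^{1/2}$.*

(ii) *Suppose $\log\lambda=\sum_{j=0}^d\beta_j(u)z^j$, where each $\beta_j$ and its first $r$ derivatives are continuous and bounded by $M$. Then $R_n\asymp n^{-(r+1)/(2r+2d+2)}$.*

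(iii) *Suppose $\log\lambda$ extends to a function on $[0,1]\times\Omega$ which, together with its first $r$ derivatives in $u$, is continuous, holomorphic in $z$ and bounded by $M$. Then*

$$R_n=\exp\big[-\{1+o(1)\}\,\{2(r+1)\gamma\log n\}^{1/2}\big].$$

Each lower bound in Theorem 5 compares the hazard $\lambda\equiv1$, for which independence holds, with one alternative that cannot be consistently distinguished from it. Within these models, therefore, no check of independence can reliably exclude errors of the stated sizes in a working value of $p$.

## APPENDIX I: PROOFS OF THEOREM 1 AND THE COROLLARY

Here $c$ and $C$ denote positive constants depending only on $B$ and $\psi$. The upper bounds are trivial for $n<8$, so in Steps 1–5 we assume $n\ge8$. Note that $\rho\le B+1$.

*Step 1: the estimator* (3.1). We show that, for nonrandom $w$,

$$E\Big\{\widehat J(w)-\int_Dw\lambda\Big\}^2\le Cn^{-1}\|w\|_D^2. \tag{A.1}$$

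The length $h(u)$ of $I(u,z)$ satisfies $\min(u,\frac12n^{-1/2})\le h(u)\le n^{-1/2}$. Use the filtration generated by all the $T_i$ and by the deaths up to duration $u$. The process $1(S_i\le u)$ has intensity $1(T_i<u\le S_i)\lambda(u,T_i)$, and (3.1) is a sum of integrals of predictable processes with respect to these counting processes.

Its compensator is $\int_Dw\bar\lambda$. Here $\bar\lambda(u,z)$ is the mean of $\lambda(u,T_j)$ over the indices counted by $Y(u,z)$, and is zero if there are none. The martingale isometry and the Cauchy–Schwarz inequality on each interval give

$$E\Big\{\widehat J(w)-\int_Dw\bar\lambda\Big\}^2\le B\int_Dh\,w^2\,E\{1(Y>0)/Y\}.$$

Now $Y(u,z)$ is binomial $(m,q)$ with $q\ge B^{-1}e^{-B}h(u)$. Thus $E\{1(Y>0)/Y\}\le2E(Y+1)^{-1}\le2/(mq)$, and the right-hand side is at most $Cn^{-1}\|w\|_D^2$. By (2.1), also,

$$E\|\bar\lambda-\lambda\|_D^2\le B^2n^{-1}+B^2\int_0^1u\,e^{-cnh(u)}\,du\le Cn^{-1}.$$

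These two bounds imply (A.1).

*Step 2: the link.* Suppose $w$ is computed from groups earlier than the one used in $\widehat J_\psi$, and that $\|w\|_D\le W$ with $W$ nonrandom. We claim that

$$E\Big\{\widehat J_\psi(w)-\int_Dw\eta\Big\}^2\le Cn^{-1}W^2. \tag{A.2}$$

Under (2.4) this is (A.1), applied conditionally.

Under (2.5), each $\widehat J(1_\Delta/|\Delta|)$ estimates the mean of $\lambda$ over $\Delta$ with mean squared error at most $\sigma^2=Cn^{-1/2}$. The median of five independent copies has error exceeding $x$ with probability at most $10(\sigma/x)^6$. The fourth moment of its error is therefore at most $C\sigma^4$. Since $\lambda$ varies by at most $Cn^{-1/4}$ on $\Delta$, we have $E\int_D(\lambda^\circ-\lambda)^4\le C/n$.

By Taylor's theorem, the error in (A.2) differs from $\widehat J\{w\psi'(\lambda^\circ)\}-\int_Dw\psi'(\lambda^\circ)\lambda$ by at most $CW\|(\lambda^\circ-\lambda)^2\|_D$. A conditional application of (A.1) now gives (A.2).

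*Step 3: extrapolation.* If $b$ is bounded and uniformly Lipschitz in $u$, integration by parts gives

$$L_s(bf)(z)=b(s,z)L_sf(z)-\int_z^s\partial_ub(u,z)\,L_uf(z)\,du.$$

Therefore

$$\|bf\|_*\le(\sup|b|+\sup|\partial_ub|)\,\|f\|_*. \tag{A.3}$$

Suppose $v$ is computed from earlier groups, and that $|\int_Qvf|\le K\|f\|_*$ for all bounded $f$, where $K\ge1$ is nonrandom. We claim that

$$E\Big\{\widehat\Phi(v)-\int_Qv\eta\Big\}^2\le CK^2\rho^2. \tag{A.4}$$

By (A.2), it is enough to show that the infimum of (3.2) is at most $CK\rho$.

The set $\mathcal F=\{\psi(\lambda_1)-\psi(\lambda_2):\lambda_1,\lambda_2\in\mathcal M\}$ is convex and symmetric. Each member has the form $f=b\,(\lambda_1-\lambda_2)$, where

$$b=\int_0^1\psi'\{\lambda_2+y(\lambda_1-\lambda_2)\}\,dy.$$

Under either (2.4) or (2.5), $b\ge\min\psi'$ and $|b|+|\partial_ub|\le C$. Put $\delta=n^{-1/2}\min\psi'$. If $f\in\mathcal F$ and $\|f\|_D\le\delta$, then $\|\lambda_1-\lambda_2\|_D\le n^{-1/2}$. By (A.3), $|\int_Qvf|\le\tau$, where $\tau=CK\rho$.

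Let $\mu$ be the Minkowski functional of $\mathcal F$ on its linear span. By homogeneity,

$$\Big|\int_Qvf\Big|\le\tau\mu(f)+\tau\delta^{-1}\|f\|_D\qquad\text{for }f\in\operatorname{span}\mathcal F.$$

By the Hahn–Banach theorem, the functional $(f,f|_D)\mapsto\int_Qvf$ extends to $\operatorname{span}\mathcal F\times L^2(D)$, remaining dominated by $\tau\mu(f_1)+\tau\delta^{-1}\|f_2\|_D$. Its restriction to the second factor is represented by some $w$ with $\|w\|_D\le\tau/\delta$. The bound on the first factor gives $|\int_Qvf-\int_Dwf|\le\tau$ for $f\in\mathcal F$.

Choose $w_0$ so that the expression inside the absolute value in (3.2) vanishes at one member of $\mathcal M$. Then (3.2) is at most $C\tau$, which proves (A.4).

*Step 4: the pilot.* We show that

$$E\|L_s(\tilde\lambda-\lambda)\|_2^2\le C\rho,\qquad\text{and under (2.5),}\quad E\|\tilde\lambda-\lambda\|_Q^2\le C\rho. \tag{A.5}$$

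Under (2.4), the functionals $f\mapsto\int e_jL_sf$ satisfy the condition of Step 3 with $K=2^{1/2}$. The function $L_s\lambda$ is $2B$-Lipschitz, so its squared cosine coefficients from index $k$ onwards sum to at most $Ck^{-2}$. Hence

$$E\|\check L-L_s\lambda\|_2^2\le C(k\rho^2+k^{-2})\le C\rho.$$

Since $\|L_s(\tilde\lambda-\lambda)\|_2\le2\|\check L-L_s\lambda\|_2+\rho$, (A.5) follows.

Under (2.5), each $b_i$ has supremum and total variation at most $Ck^{1/2}$. Integration by parts in $u$ shows that $v=b_ie_j$ satisfies the condition of Step 3 with $K=Ck^{1/2}$. There are $2k^2$ coefficients.

Since $\eta$ has bounded second derivatives, piecewise linear approximation in $u$ has squared error at most $Ck^{-4}$. Its $j$th cosine coefficient in $z$ is at most $Cj^{-2}$, so truncating that series has squared error at most $Ck^{-3}$. Therefore

$$E\|\check\eta-\eta\|_Q^2\le C(k^3\rho^2+k^{-3})\le C\rho.$$

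The second part of (A.5) follows as before, and it implies the first.

*Step 5: the upper bounds.* The function $\phi=\exp(-L_s\lambda)$ is bounded and Lipschitz. Its integral against the uncapped histogram is thus within $Cn^{-1/2}$ of the mean of $\phi(T_i)$ over group 7. By Bernstein's inequality, the cap operates with probability at most $Cn^{1/2}\exp(-cn^{1/2})$. Hence

$$E\Big|\int_0^1\hat g\,\phi-N(s)\Big|\le Cn^{-1/2}.$$

Next, by Taylor's theorem,

$$\int_0^1\hat g\,\phi=\int_0^1a-\int_0^1a\,L_s(\lambda-\tilde\lambda)+O\big\{\|L_s(\lambda-\tilde\lambda)\|_2^2\big\}.$$

With $v$ as in (3.3), the integral $\int aL_s(\lambda-\tilde\lambda)$ equals $\int_Qv\{\eta-\psi(\tilde\lambda)\}$ under (2.4). Under (2.5) the two differ by at most $C\|\lambda-\tilde\lambda\|_Q^2$.

By (A.3), this $v$ satisfies the condition of Step 3 with $K=C$. Comparing with (3.4), and using (A.4) and (A.5), we obtain $E|\widehat N(s)-N(s)|\le C\rho$. Since $e^{-B}\le N(s)\le e^B$, the upper bounds follow from (2.2).

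*Step 6: the lower bounds.* Take $\lambda,\lambda'\in\mathcal M$ with $\|\lambda-\lambda'\|_D\le n^{-1/2}$, both equal to 1 for $u>1$, and a common $g$. Primes denote quantities computed from $\lambda'$. The Kullback–Leibler divergence between the two samples is

$$n\int_Dg(z)\,e^{-L_u\lambda(z)}\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}\,du\,dz\le nB^2\|\lambda-\lambda'\|_D^2\le B^2 .$$

The minimum of the two sample densities therefore has integral at least $\frac12e^{-B^2}$ (Tsybakov, 2009, Lemma 2.6). It follows that $|F(s)-F'(s)|\le CR_n$ and $|p-p'|\le CR_n^p$.

Now $N(1)$ involves $\lambda$ only on $D$, so $|N(1)-N'(1)|\le Cn^{-1/2}$. Also $N(s)=N(1)\{1-F(s)\}/\{1-F(1)\}$, and $1-F(1)\ge e^{-B}$. Thus, for every $g$ and $s$,

$$|N(s)-N'(s)|\le C(R_n+n^{-1/2}),\qquad|N(0)-N'(0)|\le CR_n^p. \tag{A.6}$$

Put $\xi=\exp(-L_s\lambda)-\exp(-L_s\lambda')$, so that $N(s)-N'(s)=\int\xi g$. The densities $g_0=1$ and $g_1=1+\frac14(\operatorname{sgn}\xi-\int\operatorname{sgn}\xi)$ satisfy (2.1), and

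$$\|\xi\|_1\le4\Big|\int\xi g_1\Big|+5\Big|\int\xi g_0\Big|.$$

Since $|\xi|\ge e^{-B}|L_s(\lambda-\lambda')|$, (A.6) gives $\omega(n^{-1/2})\le C(R_n+n^{-1/2})$ and $\omega_0(n^{-1/2})\le CR_n^p$. ∎

*Proof of the Corollary.* Split the sample into $\lceil24\log n\rceil$ blocks of size $\nu$. Let $\epsilon_j$ be the upper bound in (4.1) for $\mathcal M_j$ at sample size $\nu$. At each $s\in\{0,1/n,\dots,1\}$, form the interval of radius $4\epsilon_j$ about the median of the block estimators for $\mathcal M_j$. Select a point common to intervals $j,\dots,K$, with $j$ as small as possible, and truncate it to $[0,1]$.

Suppose $\lambda\in\mathcal M_k$. By the Markov and Hoeffding inequalities, each interval with index at least $k$ misses $F(s)$ with probability at most $n^{-3}$. When none misses, the selected point lies in interval $k$, so its error is at most $8\epsilon_k$. Take a union bound and interpolate linearly, noting that $F$ is $B$-Lipschitz on $[0,1]$. ∎

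## APPENDIX II: PROOFS OF THEOREMS 2 AND 3

From now on constants may depend on the model. Write $f_u=f(u,\cdot)$ and $|\phi|_u=(\int_0^u\phi^2)^{1/2}$. Then $\|f\|_D^2=\int_0^1|f_u|_u^2\,du$ and $\|f\|_*\le\int_Q|f|$. If $f=a(u)\phi(z)$, where $a\ge0$ is supported on $[0,\epsilon]$, then

$$\|L_0f\|_1\ge\int_0^\epsilon a\,\int_\epsilon^1|\phi|. \tag{A.7}$$

*Proof of Theorem 2.* (i) Fix $\lambda\in\mathcal M(\bar{\mathcal C})$ and $g$. Divide the durations $[0,1]$ into $k$ equal intervals. The average of $\lambda(u,\cdot)$ over each interval lies in $\bar{\mathcal C}$. It is therefore uniformly within $1/k$ of the mean of a finitely supported distribution on $\mathcal C$.

Draw one profile from each of these distributions, independently, and use it throughout its interval. This defines a random $\lambda_k\in\mathcal M(\mathcal C)$, which we set equal to $\lambda$ for $u>1$.

For each $(s,z)$, the difference $L_s\lambda_k(z)-L_s\lambda(z)$ is bounded and has mean and variance $O(1/k)$. By (2.2), the values of $F(s)$ and $p$ under $(\lambda_k,g)$ converge in mean to those under $(\lambda,g)$. By Lebesgue's differentiation theorem, $E\lambda_k\to\lambda$ almost everywhere.

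Consider a sample point with distinct $s_1,\dots,s_n$. For large $k$, those not exceeding 1 lie in different intervals, so the variables $\lambda_k(s_i,z_i)$ are independent. The exponential factors in (2.3) are bounded and converge in probability to constants. Hence the expected sample density under $\lambda_k$ converges almost everywhere to the sample density under $\lambda$. By Scheffé's theorem the convergence holds in total variation.

Estimators may be taken to lie in $[0,1]$. The risk of any such estimator at $\lambda$ is therefore a limit of averages of its risks within $\mathcal M(\mathcal C)$. This proves (i), the reverse inequality being trivial.

(ii) The sampling distribution determines $g$ and, for almost every $u$, the restriction of $\lambda(u,\cdot)$ to $[0,\min(u,1)]$. Under the continuation property it therefore determines $\lambda$ almost everywhere.

Conversely, let distinct $\phi_1,\phi_2\in\mathcal C$ agree on $[0,\epsilon]$. Compare the hazard using $\phi_1$ throughout with the one using $\phi_2$ for $u\le\epsilon$ and $\phi_1$ afterwards. For any common $g$ they give the same sampling distribution and the same $N(1)$. By (A.7) and the choice of densities in Step 6, they give different values of $N(0)$ for some $g$. Then both $p$ and $F(1)$ differ.

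(iii) Necessity follows from (i), and from (ii) applied to $\bar{\mathcal C}$.

For sufficiency, note that $\bar{\mathcal C}-\bar{\mathcal C}$ is compact by the Arzelà–Ascoli theorem. For each $\epsilon\in(0,1)$ there is a $K$ such that $\|\phi\|_\infty\le\epsilon+K|\phi|_\epsilon$ on this set. Otherwise a subsequential limit would be a nonzero member vanishing on $[0,\epsilon]$. Integrating over $u$, we find that the modulus of $\mathcal M(\bar{\mathcal C})$ satisfies $\omega(\delta)\le(B+1)\epsilon+K\delta$. It tends to zero with $\delta$, and Theorem 1 applies. ∎

*Proof of Theorem 3.* By Theorems 1 and 2, it suffices to bound $\omega$ from above and $\omega_0$ from below for $\mathcal M(\bar{\mathcal C})$.

Suppose $d<\infty$. The map taking $\phi\in V$ to its Taylor polynomial of degree $d$ at zero is injective. Hence $V$ is finite-dimensional and contains $\bar{\mathcal C}-\bar{\mathcal C}$. By equivalence of norms, the Taylor polynomial has $L^2[0,u]$ norm at least $cu^{d+1/2}\|\phi\|_\infty$, while the remainder has norm at most $Cu^{d+3/2}\|\phi\|_\infty$. Thus $\|\phi\|_\infty\le Cu^{-d-1/2}|\phi|_u$ for small $u$, and by monotonicity for all $u\le1$.

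If $f_u\in V$ for all $u$, the Cauchy–Schwarz inequality now gives

$$\int_Q|f|\le\int_0^\epsilon\|f_u\|_\infty\,du+C\|f\|_D\Big(\int_\epsilon^1u^{-2d-1}\,du\Big)^{1/2}. \tag{A.8}$$

Take $\epsilon=\delta^{1/(d+1)}$. Then $\omega(\delta)\le C\delta^{1/(d+1)}$ if $d\ge1$, and $\omega(\delta)\le C\delta\{\log(1/\delta)\}^{1/2}$ for small $\delta$ if $d=0$.

For the lower bounds, every nonzero member of $V$ has a nonzero multiple $\phi$ in the convex symmetric set $\bar{\mathcal C}-\bar{\mathcal C}$. If $0\le a\le1$, then $f=a(u)\phi(z)$ is a difference of two members of $\mathcal M(\bar{\mathcal C})$.

For any finite $j\le d$, choose $\phi\ne0$ with $|\phi(z)|\le Cz^j$, and take $a=1_{[0,\epsilon]}$. Then $\|f\|_D\le C\epsilon^{j+1}$, and (A.7) gives $\omega_0(\delta)\ge c\delta^{1/(j+1)}$ for small $\delta$. This proves (ii) and (iii).

For (i), take $a=\epsilon/(u+\epsilon)$. Then $\|f\|_D\le C\epsilon\{\log(1/\epsilon)\}^{1/2}$, whereas

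$$\|L_0f\|_1=\epsilon\int_0^1\log(1+z/\epsilon)\,|\phi(z)|\,dz\ge c\,\epsilon\log(1/\epsilon).$$

Hence $\omega_0(\delta)\ge c\delta\{\log(1/\delta)\}^{1/2}$. ∎

## APPENDIX III: PROOFS OF THEOREMS 4 AND 5

Put $\delta=n^{-1/2}$ and $\ell=\log(1/\delta)$, and fix $\theta\in(0,1)$. Constants may depend on $\theta$.

*An interpolation bound.* Let $\phi$ be continuous on $[0,\epsilon]$, where $\epsilon\le1$, and let $k\ge1$. For $0\le y\le\epsilon/k$, let $P_y$ be the polynomial of degree less than $k$ that interpolates $\phi$ at $y+j\epsilon/k$, $0\le j<k$. On $[0,1]$, the $j$th Lagrange basis polynomial is bounded by

$$\frac{(k/\epsilon)^{k-1}}{j!\,(k-1-j)!}\le\frac{(2k/\epsilon)^{k-1}}{(k-1)!}.$$

The average over $y$ of $\sum_j|\phi(y+j\epsilon/k)|$ is $(k/\epsilon)\int_0^\epsilon|\phi|$. Since $k^k/k!\le e^k$ and $k\le2^k$, there is a $y$ for which

$$\|P_y\|_\infty\le(4e/\epsilon)^k\int_0^\epsilon|\phi|. \tag{A.9}$$

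*Proof of Theorem 4.* The model is $\mathcal M(\mathcal C)$ with $\mathcal C=\{e^{\alpha+\beta z}:|\alpha|,|\beta|\le M\}$, so again we work with $\mathcal M(\bar{\mathcal C})$. Put $H=(2\ell\log\ell)^{1/2}$, which is asymptotic to $(\log n\,\log\log n)^{1/2}$.

Members of $\bar{\mathcal C}$ are mixtures of members of $\mathcal C$. Hence $\|\phi^{(k)}\|_\infty\le CM^k$ for $\phi\in\bar{\mathcal C}-\bar{\mathcal C}$. The Lagrange remainder formula and (A.9) give

$$\|\phi\|_\infty\le CM^k/k!+(4e/u)^k|\phi|_u,$$

which also holds for $k=0$.

Let $f$ be a difference of two hazards with $\|f\|_D\le\delta$. Apply this inequality to $f_u$, with $x=\log(4e/u)$ and $k=k(x)=\lfloor\theta\ell/x\rfloor$. Then $(4e/u)^k\le\delta^{-\theta}$, so

$$\int_Q|f|\le C\int_1^\infty e^{-x}\frac{M^{k(x)}}{k(x)!}\,dx+\delta^{1-\theta}.$$

The range $x>H$ contributes at most $Ce^{-H}$. Uniformly for $1\le x\le H$ we have $k\ge\ell^{1/2-o(1)}$, and so

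$$x+\log(k!/M^k)\ge x+\{\theta-o(1)\}\frac{H^2}{4x}\ge\{\theta^{1/2}-o(1)\}H.$$

Since $\theta<1$ is arbitrary, $\omega(\delta)\le\exp[-\{1-o(1)\}H]$.

For the lower bound, let $k=\lceil(2\ell/\log\ell)^{1/2}\rceil$ and

$$\phi(z)=(e^M-e^{-M})\,\{(e^{Mz/k}-1)/2\}^k.$$

By the binomial theorem, $\phi$ is a convex combination of the functions $\pm(e^M-e^{-M})e^{jMz/k}$, $0\le j\le k$, all of which lie in $\mathcal C-\mathcal C$. Thus $\phi\in\bar{\mathcal C}-\bar{\mathcal C}$. Moreover $\phi(z)\asymp\{Mz/(2k)\}^k$, uniformly in $z$ and $k$.

Take $\epsilon=e^{-\ell/k}$ and $f=1_{[0,\epsilon]}(u)\phi(z)$. For large $n$ we have $\|f\|_D\le\epsilon^k=\delta$, and (A.7) gives

$$\omega_0(\delta)\ge\exp[-\ell/k-\{1+o(1)\}k\log k]=\exp[-\{1+o(1)\}H].$$

Theorems 1 and 2 complete the proof. ∎

*Proof of Theorem 5.* Each model satisfies (2.1) and (2.5), with $\psi=\log$ and a suitable $B$. In case (iii) this follows from Cauchy's estimates. Differences of hazards and of log-hazards have the same sign and comparable size.

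For the upper bounds it therefore suffices to bound $\int_Q|f|$, where $f$ is a difference of log-hazards with $\|f\|_D\le C\delta$. For the lower bounds we compare the hazards $1$ and $e^f$, where $f\ge0$ and $\|f\|_D\le c\delta$, and bound $\|L_0f\|_1$ from below.

(i) Write $f=a(u)+b(z)$, with $a$ and $b$ bounded and $\int_0^{1/2}b=0$. Integration of $f^2$ over $(\frac12,1]\times[0,\frac12]\subset D$ gives $\int_{1/2}^1a^2+\int_0^{1/2}b^2\le C\delta^2$. Integration over the two remaining triangles of $D$ then gives

$$\int_0^1u\,a(u)^2\,du+\int_0^1(1-z)\,b(z)^2\,dz\le C\delta^2.$$

Separate the ranges $u<\delta$ and $z>1-\delta$, and apply the Cauchy–Schwarz inequality elsewhere. This yields $\int_Q|f|\le C\delta\ell^{1/2}$.

For the lower bound take $f=c\,\epsilon^3/(u+\epsilon)$, with $\epsilon^3=\delta\ell^{-1/2}$ and $c$ small. This function and its first two derivatives are bounded by $M$. Also $\|f\|_D\le Cc\,\delta$ and $\|L_0f\|_1\asymp\delta\ell^{1/2}$.

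*A reduction for* (ii) *and* (iii). Put $f^{[0]}=f$ and, for $0\le j<r$,

$$f^{[j+1]}(u,z)=f^{[j]}(u,z)-2^{-j}f^{[j]}(2u,z),\qquad u\le2^{-j-1}.$$

Let $f^\flat$ equal $f^{[r]}$ for $u\le2^{-r}$, and $f$ otherwise. We claim that

$$|f^\flat(u,z)|\le Cu^r,\qquad\|f^\flat\|_D\le C\|f\|_D,\qquad\int_Q|f|\le C\int_Q|f^\flat|, \tag{A.10}$$

where in case (iii) the first bound holds for all $z\in\Omega$.

The recursion annihilates $1,u,\dots,u^{r-1}$, so the first bound follows from Taylor's theorem. The second holds because $z<u$ implies $z<2^iu$. For the third, fix $z$ and put $t=2^{-j-1}$. The recursion gives $\int_0^t|f^{[j]}|\le\int_0^t|f^{[j+1]}|+\frac12\int_0^{2t}|f^{[j]}|$, whence

$$\int_0^{2t}|f^{[j]}|\,du\le2\int_0^t|f^{[j+1]}|\,du+2\int_t^{2t}|f^{[j]}|\,du.$$

The last integral is at most $C\int_{2^{-r}}^1|f|\,du$. Iterating over $j$ and integrating over $z$ proves (A.10).

Below, $b$ denotes a fixed nonzero, nonnegative, infinitely differentiable function supported on $[0,1]$.

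(ii) Apply (A.8) to $f^\flat$, with $V$ the polynomials of degree at most $d$ and $\epsilon=\delta^{1/(r+d+1)}$. By (A.10),

$$\int_Q|f|\le C(\epsilon^{r+1}+\delta\epsilon^{-d})\le C\epsilon^{r+1}.$$

Conversely, for small $c$ the function $f=c\,\epsilon^rb(u/\epsilon)z^d$ is an admissible log-hazard with $\|f\|_D\le Cc\,\delta$. By (A.7), $\|L_0f\|_1$ is at least a constant multiple of $\epsilon^{r+1}$.

(iii) By symmetry of $\Omega$, the map $\zeta$ is an increasing diffeomorphism from $[0,1]$ onto $[0,e^{-\gamma}]$. Choose $\epsilon_0>0$ so that $\epsilon_0u\le\zeta(u)$ on $[0,1]$ and $e^{-\gamma}/(1-\epsilon_0)\le e^{-\theta\gamma}$.

Let $\phi$ be holomorphic on $\Omega$, real on $[0,1]$ and bounded by $K$. Put $\varphi=\phi\circ\zeta^{-1}$, and interpolate $\varphi$ at nodes $y_j\in[0,\epsilon_0u]$ chosen as in (A.9). Hermite's remainder formula reads

$$\varphi(t)-P_y(t)=\frac1{2\pi i}\oint\frac{\varphi(w)}{w-t}\prod_{j=0}^{k-1}\frac{t-y_j}{w-y_j}\,dw.$$

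Let the contour approach the unit circle. For $0\le t\le e^{-\gamma}$, each factor of the product then has modulus at most $e^{-\theta\gamma}$. With $A=4e/\epsilon_0$, it follows that for all $k\ge0$,

$$\|\phi\|_\infty\le CKe^{-\theta\gamma k}+C(A/u)^k|\phi|_u.$$

Apply this to $f^\flat_u$, with $K=Cu^r$, $x=\log(A/u)$ and $k=\lfloor\theta\ell/x\rfloor$. By (A.10),

$$\int_Q|f|\le C\int_0^\infty\exp\{-(r+1)x-\theta^2\gamma\ell/x\}\,dx+C\delta^{1-\theta}.$$

Put $H=2\{(r+1)\gamma\ell\}^{1/2}=\{2(r+1)\gamma\log n\}^{1/2}$. Since

$$(r+1)x+\theta^2\gamma\ell/x\ge\theta^2H+(1-\theta^2)(r+1)x,$$

the integral is at most $Ce^{-\theta^2H}$. Letting $\theta\uparrow1$ gives the upper bound.

For the lower bound, choose $C_1$ with $\zeta(z)\le C_1z$ on $[0,1]$, and put

$$k=\lceil\{(r+1)\ell/\gamma\}^{1/2}\rceil,\qquad\epsilon=C_1^{-1}e^{-\ell/k},\qquad f=c\,\epsilon^rb(u/\epsilon)\,\zeta(z)^k.$$

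For small $c$ and large $n$ this is an admissible log-hazard, and $\|f\|_D\le Cc\,(C_1\epsilon)^k=Cc\,\delta$. Since $\int_{1/2}^1\zeta^k=\exp[-\{\gamma+o(1)\}k]$, (A.7) gives

$$\|L_0f\|_1\ge\exp[-(r+1)\ell/k-\{\gamma+o(1)\}k]=\exp[-\{1+o(1)\}H].$$

In all three cases the bounds for $\omega$ and $\omega_0$ are of larger order than $n^{-1/2}$, so Theorem 1 transfers them to $R_n$ and $R_n^p$. ∎

## REFERENCES

AALEN, O.O. (1989). A linear regression model for the analysis of life times. *Statist. Med.* **8**, 907–925.

CHAIEB, L.L., RIVEST, L.-P. AND ABDOUS, B. (2006). Estimating survival under a dependent truncation. *Biometrika* **93**, 655–669.

CHENG, M.-Y., HALL, P. AND YANG, Y.-J. (2007). Nonparametric inference under dependent truncation. *Acta Sci. Math. (Szeged)* **73**, 397–422.

CHIOU, S.H., AUSTIN, M.D., QIAN, J. AND BETENSKY, R.A. (2019). Transformation model estimation of survival under dependent truncation and independent censoring. *Statist. Methods Med. Res.* **28**, 3785–3798.

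DEMANET, L. AND TOWNSEND, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297–331.

DONOHO, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

DONOHO, D.L. AND LIU, R.C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19**, 633–667 and 668–701.

EMURA, T. AND WANG, W. (2012). Nonparametric maximum likelihood estimation for dependent truncation data based on copulas. *J. Multivariate Anal.* **110**, 171–188.

HIRSHBERG, D.A. AND WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206–3227.

JUDITSKY, A.B. AND NEMIROVSKI, A.S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278–2300.

MACKENZIE, T. (2012). Survival curve estimation with dependent left truncated data using Cox's model. *Int. J. Biostatist.* **8**, no. 1.

McKEAGUE, I.W. AND UTIKAL, K.J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18**, 1172–1187.

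POLYANSKIY, Y. AND WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

QIAN, J. AND BETENSKY, R.A. (2023). Nonparametric bounds for the survivor function under general dependent truncation. *Scand. J. Statist.* **50**, 327–357.

STUTE, W. AND WANG, J.-L. (2008). The central limit theorem under random truncation. *Bernoulli* **14**, 604–622.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

VAKULENKO-LAGUN, B., QIAN, J., CHIOU, S.H. AND BETENSKY, R.A. (2019). Nonidentifiability in the presence of factorization for truncated data. *Biometrika* **106**, 724–731.

WANG, M.-C., BROOKMEYER, R. AND JEWELL, N.P. (1993). Statistical models for prevalent cohort data. *Biometrics* **49**, 1–11.

WANG, Y., YING, A. AND XU, R. (2024). Doubly robust estimation under covariate-induced dependent left truncation. *Biometrika* **111**, 789–808.

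WANG, Y., YING, A. AND XU, R. (2025). Proximal survival analysis for dependent left truncation. arXiv:2512.21283.

WOODROOFE, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**, 163–177.

ZUCKER, D.M. AND KARR, A.F. (1990). Nonparametric survival analysis with time-dependent covariate effects: a penalized partial likelihood approach. *Ann. Statist.* **18**, 329–353.
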